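# The Local Likelihood SiZer Map as an Analysis of Deviance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A SiZer map displays a $z$-statistic for the slope of a Gaussian kernel smooth at every location and bandwidth. We ask how much of the likelihood's information about the shape of a regression curve the map retains. We use the score form of the local likelihood statistic. For any regular one-parameter exponential family and any design on $[0,1]$, the integral of $z^2$ over scale-space with respect to hyperbolic area, suitably normalized, equals the null deviance. The part where $z<0$ is at most the deviance from the best nondecreasing curve. Our main result is a converse for the population map. If the design density is bounded above and below and the mean stays in a compact part of the mean space, then this negative part determines the deviance from monotonicity up to one logarithmic factor. No smoothness is needed, the logarithm cannot be removed, and a local version covers any pattern of rises and falls. Under the same assumptions, a sample map thresholded at a large multiple of $\sqrt{\log n}$ recovers, with high probability, the number of turning points of a curve with $k$ alternating monotone pieces once the Kullback–Leibler information against fewer pieces exceeds $Ck(\log n)^{7/2}$. The exponent $7/2$ is sharp for this map.

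**Key words:** Deviance, Isotonic regression, Littlewood–Paley inequality, Local likelihood, Scale-space.

## 1 Introduction

Nelder and Wedderburn (1972) proposed the deviance as the measure of what a generalized linear model leaves unexplained. The same quantity measures departures from an order restriction (Barlow et al., 1972). Its population version is a Kullback–Leibler divergence, which limits the power of every test. Local likelihood smoothing (Fan et al., 1995) replaces one global likelihood by many kernel weighted ones, and it is not evident what becomes of this information.

SiZer (Chaudhuri and Marron, 1999) inspects the slopes of kernel smooths at all bandwidths together. Chaudhuri and Marron (2000) proved weak convergence of the family of smooths, and Hannig and Marron (2006) refined the simultaneous quantile. Li and Marron (2005) introduced a local likelihood version. Park and Huh (2013) supplied it with a quantile and an asymptotic theory, and also drew maps of one-sided $p$-values. These papers motivate the method by the idea that the whole family of smooths uses all the information in the data. Their theory, however, mainly concerns the sampling behavior of the smooths. It does not say whether a substantial feature of the true curve can be nearly absent from every one of them.

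Power has been studied for other multiscale procedures, mostly built on compactly supported windows. Dümbgen and Spokoiny (2001) obtained optimal tests of qualitative hypotheses over smoothness classes. Akakpo et al. (2014) tested monotonicity through local concave majorants. Frick et al. (2014) and König et al. (2020) treated piecewise constant signals in exponential families, and Köhne and Mies (2025) calibrated scans under sub-Gaussian noise. For the Gaussian kernel, it is known that smoothing preserves monotonicity (Mukerjee, 1988). We know of no two-sided quantitative form of this fact.

In this paper, we attach an energy to each region of the map by integrating $z^2$ against $dx\,dh/h^2$. Let $\mathcal E_-$ be the energy of the region where $z<0$. Let $D_0$ and $D$ be the Kullback–Leibler distances from the regression curve to the constant curves and to the nondecreasing curves. When the design density is bounded above and below and the mean stays in a compact part of the mean space, we prove

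$$
\mathcal E_-\;\le\; D\;\le\; C\,\mathcal E_-\log\frac{eD_0}{\mathcal E_-}. \tag{1}
$$

Our results go beyond the earlier theory in three respects. First, the map is an exact analysis of deviance for every design and every data set: its total energy is $D_0$, and the energy of an explicit region is $D$. Second, (1) holds for every measurable curve in the stated range, is sharp, and has a local version for patterns with any number of turning points. Third, we find the exact power of $\log n$ in the information that a map thresholded at a large multiple of $\sqrt{\log n}$ needs to detect a turning point of arbitrary shape.

The formula for the total energy is a form of de Bruijn's identity (Stam, 1959; Chafaï, 2004), and for normal data it is a Littlewood–Paley identity (Stein, 1970). Our contribution there is to recognize the integrand as the squared SiZer statistic, and to prove the isotonic version. The closest relatives of (1) are the directed isoperimetric and Poincaré inequalities of Khot et al. (2018) and Ferreira Pinto (2024). These bound the distance to monotonicity by the negative part of the unsmoothed gradient, which can be arbitrarily larger than that distance. Inequality (1) is two-sided, and may be called a directed Littlewood–Paley inequality.

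Section 2 defines the map and its energy. Section 3 works out three examples that limit what can be proved. Section 4 contains the theorems. Section 5 considers multiple covariates, and Section 6 proves three auxiliary facts.

## 2 Local Likelihood SiZer and Its Energy

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$ with $X\in[0,1]$. Given $X=x$, let $Y$ have density $\exp\{y\eta(x)-b(\eta(x))+c(y)\}$, where the natural parameter space is open and $b''>0$. Write $\mathcal M$ for the open interval of possible means, $V$ for the variance function, and $m=b'(\eta)$. The curves $m$ and $\eta$ rise and fall together. The function

$$
\mathrm{KL}(y,\mu)=\int_\mu^y\frac{y-u}{V(u)}\,du
$$

is the Kullback–Leibler divergence between the distributions with means $y$ and $\mu$. It is half the unit deviance, also when $y$ is an endpoint of $\mathcal M$.

We treat the population and the sample together through a pair $(\nu,m)$, where $\nu$ is a probability measure on $[0,1]$ and $m$ is bounded. For the population, $\nu$ is the law of $X$. For the sample, $\nu$ is the empirical measure and $m(X_i)=Y_i$, averaged over ties. Let $K$ be the standard normal density, $K_h=h^{-1}K(\cdot/h)$, and

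$$
f_h(x)=\int K_h(x-y)\,\nu(dy),\qquad m_h(x)=\frac1{f_h(x)}\int K_h(x-y)m(y)\,\nu(dy).
$$

The local constant likelihood fit is $\eta_h=(b')^{-1}(m_h)$. We divide its slope by the scale-dependent standard deviation used by Park and Huh (2013), evaluated at this fit. Since $\int u^2K^2(u)du=1/(4\sqrt\pi)$, this gives

$$
z(x,h)=\eta_h'(x)\left\{\frac{\int u^2K^2(u)du}{nh^3V(m_h(x))f_h(x)}\right\}^{-1/2}
=m_h'(x)\left\{\frac{4\sqrt\pi\,nh^3f_h(x)}{V(m_h(x))}\right\}^{1/2}.
$$

We put $z=0$ if $m$ is constant. Differentiation gives

$$
h^2f_h(x)^2m_h'(x)=\iint_{y<y'}(y'-y)\{m(y')-m(y)\}K_h(x-y)K_h(x-y')\,\nu(dy)\nu(dy'). \tag{2}
$$

Points of $\mathbb H=\mathbb R\times(0,\infty)$ are called pixels. The *energy* of a set $A\subset\mathbb H$ is

$$
\mathcal E(A)=\frac1{4\sqrt\pi\,n}\iint_A z^2\,\frac{dx\,dh}{h^2}=\iint_A\frac{f_h\,(m_h')^2}{V(m_h)}\,h\,dx\,dh,
$$

and $\mathcal E_-=\mathcal E(\{z<0\})$. A map of one-sided $p$-values determines $z$, and hence the energy of any region that it displays.

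A *pattern* $\mathcal P$ is a partition of $[0,1]$ into finitely many intervals, each labeled increasing or decreasing. A curve obeys $\mathcal P$ if it is weakly monotone in the labeled direction on each interval. With $\bar m=\int m\,d\nu$, define

$$
D(\mathcal P)=\inf_{g\text{ obeys }\mathcal P}\int \mathrm{KL}(m,g)\,d\nu,\qquad D_0=\int\mathrm{KL}(m,\bar m)\,d\nu .
$$

We write $D$ for $D(\mathcal P)$ when $\mathcal P$ is a single increasing interval. For a sample without ties, $2nD_0$ is the null deviance and $2nD$ is the deviance of the isotonic fit.

The *tent* over an interval $J$ is

$$
T_\Lambda(J)=\{(x,h):x\in J,\ \Lambda h\le \operatorname{dist}(x,\partial J)\}.
$$

Let $\mathcal E_\Lambda(\mathcal P)$ be the energy of the pixels that lie in the tent over an interval of $\mathcal P$ and whose sign is opposite to its label.

We also recall some facts about isotonic regression (Barlow et al., 1972; Groeneboom and Jongbloed, 2010). For a bounded function $\varphi$ and a positive integrable weight $w$ on an interval, plot $\int^x\varphi w$ against $\int^xw$ and take the greatest convex minorant. The maximal open intervals on which the plot lies strictly above the minorant are the *blocks*. All other points are *contact points*. The slope of the minorant is the isotonic regression. It equals the mean of $\varphi$ on each block and equals $\varphi$ almost everywhere else. Every initial segment of a block has mean at least the block mean, and every final segment has mean at most the block mean.

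For any measure, the isotonic least squares residual is orthogonal to bounded functions of the fit, and has nonpositive inner product with bounded nondecreasing functions. Consequently the same fit minimizes the integrated $\mathrm{KL}$ loss for every $V$.

Let $\Pi\subset\mathbb H$ be the set of pixels $(x,h)$ such that $x$ lies in a block of $m_h$, taken on $\mathbb R$ with weight $f_h$.

**Remark.** The score for the slope in the local linear likelihood, evaluated at the local constant fit, is proportional to $h^2f_hm_h'$. Thus $z$ is the score form of the Wald statistic of Park and Huh (2013). By concavity, the two have the same sign whenever the local linear fit exists. The exact identities below concern $z$. Section 6 shows that, under the assumptions of Theorem 2, its two local inequalities also hold for the population Wald statistic in the Bernoulli, Poisson and normal models.

## 3 Three examples

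Fix $\mu\in\mathcal M$ and a small $\lambda>0$. The first two examples use the uniform design. If $m$ has bounded variation, then $m_h'(x)=\int\psi(y)\,dm(y)$, where $\psi(y)$ is the slope at $(x,h)$ of the smooth of $1_{(y,1]}$. By (2), $\psi\ge0$. Also $\int_0^1\psi\le1$, because $h^2\int_0^1\psi$ is the variance of $N(x,h^2)$ truncated to $[0,1]$.

### 3.1 A fall between two jumps

Let $m(y)$ equal $\mu-\lambda$ for $y<1/4$, $\mu-\delta(y-1/2)$ on $[1/4,3/4]$, and $\mu+\lambda$ for $y>3/4$. As $\delta\to0$, we have $D\asymp\delta^2$ and $D_0\asymp1$.

As a function of $y\in[0,1]$, $K_h(x-y)$ is proportional to $e^{xy/h^2}$ times a factor in $[e^{-1/(2h^2)},1]$. Suppose $x\ge0$ and $y\in[1/4,3/4]$. In (2), bound $\psi(y)$ above by integrating over $[0,3/4]\times[0,1]$, and bound $\psi(3/4)$ below by integrating over $[0,3/4]\times[7/8,1]$. This gives $\psi(y)\le64e^{1/h^2}\psi(3/4)$. For $x<0$ the same holds with $\psi(1/4)$. Hence

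$$
m_h'(x)\ge\{\psi(1/4)+\psi(3/4)\}(\lambda-32\delta e^{1/h^2}).
$$

Negative slopes therefore occur only for $h^2<1/\log\{\lambda/(32\delta)\}$. Since $m_h'\ge-\delta$ and $\int f_h=1$, we obtain $\mathcal E_-\le C\delta^2/\log(1/\delta)$. Thus $D/\mathcal E_-\to\infty$, and the upper bound in (1) is attained up to a constant.

### 3.2 A fall spread over many scales

For fixed $\gamma>0$, put $\delta=\gamma n^{-1/2}(\log n)^{5/4}$. Let $m=\mu-\lambda$ on $[0,1/2)$ and

$$
m(y)=\mu+\delta\max(y-1/2,\ n^{-1/200})^{-1/2},\qquad y\ge1/2 .
$$

The best nondecreasing fit on $[1/2,1]$ is constant, so $D\ge c\delta^2\log n$ for large $n$. We claim that, for large $n$,

$$
nD\ge c\gamma^2(\log n)^{7/2},\qquad \sqrt{nh^3}\,m_h'(x)\ge-C\gamma\sqrt{\log n}\quad(0\le x\le1,\ h\le1). \tag{3}
$$

Put $\rho=|x-1/2|$. Formula (2) gives

$$
\psi(y)\le Ch^{-1}e^{-(x-y)^2/(3h^2)},\qquad \psi(1/2)\ge ch^{-1}e^{-2\rho^2/h^2}.
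$$

For the second bound, keep only the pairs within $h/2$ of $1/2$.

The total fall of $m$ is at most $\delta n^{1/400}$. If $\rho^2/h^2\le(\log n)/20$, the jump at $1/2$ contributes at least $ch^{-1}n^{-1/10}$, so $m_h'(x)>0$. Otherwise we split the fall according to whether $|y-x|\le\rho/2$, and find

$$
-\sqrt{nh^3}\,m_h'(x)\le C\delta\sqrt n\,\{(h/\rho)^{3/2}+n^{1/400-1/240}\}\le C\gamma\sqrt{\log n}.
$$

This proves (3).

### 3.3 A design with a gap

Let $\nu$ be uniform on $\{0,\delta,1-\delta,1\}$, and let $m-\mu$ take the values $-2\lambda,\lambda,-\lambda,2\lambda$. Only the inner pair is negative in (2), and the outer pair outweighs it unless $h^2\le\delta/\log2$. At those bandwidths the kernels centered at $\delta$ and $1-\delta$ overlap in mass at most $Ce^{-c/h^2}$. Hence $\mathcal E_-\le Ce^{-c/\delta}$, while $D$ and $D_0$ do not depend on $\delta$. The upper bound in (1) therefore requires some condition on the design.

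## 4 Theoretical results

Theorem 1 holds for every design, so it applies to the observed map as well as to the population map.

**Theorem 1** *Let $\nu$ be any probability measure on $[0,1]$. Let $m$ be measurable, with values in a compact interval $[\mu_0,\mu_1]$ contained in the closure of $\mathcal M$. Then*

$$
\mathcal E(\mathbb H)=D_0,\qquad \mathcal E(\Pi)=D,\qquad \mathcal E_-\le D .
$$

*The last relation is an equality if $m$ is nonincreasing.*

**Proof.** We may assume that $m$ is not $\nu$-almost everywhere constant, so that $\mu_0<m_h<\mu_1$. We may also replace $1/V$ by $\min(1/V,N)$. Indeed, neither $\Pi$ nor the isotonic fit depends on $V$, so the general case follows by monotone convergence.

Take $\Phi$ with $\Phi''=1/V$, so that $\mathrm{KL}(y,g)=\Phi(y)-\Phi(g)-\Phi'(g)(y-g)$. Let $X\sim\nu$, $t=h^2$ and $X_t=X+\sqrt tZ$, with $Z$ an independent standard normal variable. Let $\mathcal G$ be either all measurable or all nondecreasing functions from $\mathbb R$ to $[\mu_0,\mu_1]$. Define

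$$
L(g,t)=E\big[\Phi(g(X_t))+\Phi'(g(X_t))\{m(X)-g(X_t)\}\big],\qquad S(t)=\sup_{g\in\mathcal G}L(g,t).
$$

For $t>0$,

$$
L(g,t)=\int\big[\Phi'(g)f_hm_h+\{\Phi(g)-g\Phi'(g)\}f_h\big]dx .
$$

Both $f_h$ and $f_hm_h$ solve $\partial_t=\frac12\partial_x^2$, and their $t$-derivatives have $L^1$ norm at most $C/t$. Hence $S$ is locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, $S'(t)=\partial_tL(g,t)$, with $g$ held fixed at the maximizer for that $t$.

For the first class the maximizer is $g=m_h$, and we put $G_h=\mathbb R$. For the second it is the isotonic regression of $m_h$, and $G_h$ denotes the contact set. In both cases $g=m_h$ on $G_h$, and $g$ is constant on the closure of each complementary interval. Since $m_h$ is Lipschitz by (2), so is $g$, and $g'=m_h'1_{G_h}$ almost everywhere. Integration by parts gives

$$
S'(t)=-\frac12\int\Phi''(g)g'\{(f_hm_h)'-gf_h'\}dx=-\frac12\int_{G_h}\frac{f_h(m_h')^2}{V(m_h)}dx. \tag{4}
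$$

As $t\to\infty$, we have $E|m_h(X_t)-\bar m|=\|K_h*\{(m-\bar m)\nu\}\|_1\to0$. Since $\Phi(\bar m)\le S(t)\le E\Phi(m_h(X_t))$, it follows that $S(t)\to\Phi(\bar m)$.

Next consider $t\to0$. The expression inside $L$ is concave in $\theta=\Phi'(g)$. Replacing $\theta(X_t)$ by $(K_h*\theta)(X)$ preserves the class and, by Jensen's inequality, shows that $S(t)\le S(0)$. Conversely, continuous members of $\mathcal G$ are dense in $\mathcal G$ in $L^1(\nu)$, and for them $L(g,t)\to L(g,0)$. Thus $S(t)\to S(0)$.

Now $S(0)-\Phi(\bar m)$ equals $D_0$ for the first class and $D_0-D$ for the second. Integrating (4) gives $\mathcal E(\mathbb H)=D_0$ and $\mathcal E(\mathbb H\setminus\Pi)=D_0-D$. On the contact set, $m_h'=g'\ge0$ almost everywhere, so $\mathcal E_-\le\mathcal E(\Pi)$. If $m$ is nonincreasing, (2) gives $z\le0$, and then $\mathcal E_-=D_0\ge D$. ■

The converse needs the following conditions.

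(A.1) $\nu$ has a density $f$ on $[0,1]$ with $c_0\le f\le1/c_0$ for some $c_0>0$.

(A.2) $m$ is measurable and takes values in a fixed compact interval $[\mu_0,\mu_1]\subset\mathcal M$, with $\mu_0<\mu_1$.

From now on, $c$, $C$ and $\Lambda_0$ are positive constants depending only on $c_0$, $[\mu_0,\mu_1]$ and the family. Under these conditions $\mathrm{KL}(y,\mu)\asymp(y-\mu)^2$ on $[\mu_0,\mu_1]$, $V(m_h)\asymp1$ and $f_h\le C$. Also $f_h(x)\ge c$ for $x\in[0,1]$ and $h\le1$.

If $m$ is nondecreasing on $J$, the pairs within $J$ contribute nonnegatively to (2). Bounding the other pairs gives

$$
m_h'(x)\ge-Ch^{-1}\exp\{-\operatorname{dist}(x,\partial J)^2/(3h^2)\},\qquad x\in J,\ h\le1. \tag{5}
$$

We first break the distance to monotonicity into falls, each with a definite length and steepness. For $\kappa>0$, a *$\kappa$-block* of an interval $J\subset[0,1]$ is a block of the tilted function $y\mapsto m(y)+\kappa y$ on $J$, with weight $f$.

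**Lemma 1** *Assume (A.1)–(A.2).*

*(i) On a $\kappa$-block $I$, the mean of $m$ over the first third exceeds its mean over the last third by at least $\kappa|I|/3$. In particular, $\kappa|I|\le C$.*

*(ii) If $\kappa'>\kappa$, every $\kappa'$-block of $J$ lies in a $\kappa$-block of $J$.*

*(iii) With the inner sum taken over the $\kappa$-blocks of $J$,*

$$
\inf_{g\ \mathrm{nondecreasing}}\int_J(m-g)^2d\nu\le C\sum_{\kappa\in2^{\mathbb Z}}\sum_I\kappa^2|I|^3 .
$$

**Proof.** Part (i) follows by comparing an initial and a final segment of the block. Increasing $\kappa$ adds a convex function to the cumulative plot. A point with a supporting line keeps one, so contact points remain contact points. This proves (ii).

Let $P_\kappa$ average a function over each $\kappa$-block and leave it unchanged elsewhere. These are orthogonal projections in $L^2(J,\nu)$, with increasing ranges by (ii). The blocks have length at most $C/\kappa$, so $P_\kappa m\to m$ as $\kappa\to\infty$. The function $g_\kappa=P_\kappa m+\kappa P_\kappa y$ is nondecreasing and lies within $\kappa$ of $P_\kappa m$. Letting $\kappa\to0$ and using orthogonality, we see that the infimum in (iii) is at most

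$$
\sum_{\kappa\in2^{\mathbb Z}}\|P_{2\kappa}m-P_\kappa m\|^2 .
$$

The difference $P_{2\kappa}m-P_\kappa m$ vanishes outside the $\kappa$-blocks. Let $I=(a,a+\ell)$ be a $\kappa$-block, on which $g_\kappa$ is a constant $\bar g$. The function $m+2\kappa y$ has mean at least $\bar g+\kappa a$ on every initial segment of $I$, and at most $\bar g+\kappa(a+\ell)$ on every final segment. The endpoints of $I$ are contact points at level $2\kappa$, so $g_{2\kappa}$ lies between these two numbers on $I$. Therefore, on $I$,

$$
|P_{2\kappa}m-P_\kappa m|=|(g_{2\kappa}-\bar g)-2\kappa P_{2\kappa}y+\kappa P_\kappa y|\le2\kappa\ell .
$$

This proves (iii). ■

Next we show that every block produces negative slopes inside its own tent. We need a measure of the interference from outside the block. For an interval $I\subset[0,1]$ of length $\ell$, let $\bar m_I$ be the mean of $m$ on $I$. Let $\omega(I)$ be the least number such that, for every bounded interval $A$,

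$$
\Big|\int_A(m-\bar m_I)\,d\nu\Big|\le\omega(I)\,|A|^{1/4}\ell^{3/4}\Big(1+\sup_{y\in A}\frac{\operatorname{dist}(y,I)}\ell\Big)^2. \tag{6}
$$

Since $m$ is bounded, $\omega(I)\le C$.

Say that two intervals are in the same *class* if their lengths lie in the same set $(2^{-j-1},2^{-j}]$. Section 6 proves that, for any family $\mathcal F$ whose members in each class are disjoint,

$$
\sum_{I\in\mathcal F}|I|\,\omega(I)^2\le CD_0. \tag{7}
$$

For $i\ge0$, put $u_i=4^{-i}\ell/8$ and $h_i=u_i/(8\Lambda)$. Writing $r_-=\max(-r,0)$, define

$$
S_i=\{y\in I:u_i/8\le\operatorname{dist}(y,\partial I)\le6u_i\},\qquad
\Delta_i=\min_{h_i/2\le s\le h_i}\int_{S_i}(m_s')_-\,dy .
$$

The set $R_i(I)=S_i\times[h_i/2,h_i]$ lies in $T_\Lambda(I)$, and $|S_i|\le12u_i$.

**Lemma 2** *Assume (A.1)–(A.2). Let $I$ be a $\kappa$-block of length $\ell$ of some interval, let $\Lambda\ge\Lambda_0$, and put $\varepsilon=e^{-\Lambda^2/4}$. For every $N\in\{0,1,\dots,\infty\}$,*

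$$
\kappa\ell\le C\Big\{\sum_{i=0}^N4^{-i}\Delta_i+4^{-N}+\varepsilon\,\omega(I)\Big\}.
$$

**Proof.** Write $I=(a,a+\ell)$ and $\omega=\omega(I)$, and subtract $\bar m_I$ from $m$. We have

$$
K_s(y-\cdot)=s^{-1}\int_0^\infty1_{[y-ws,y+ws]}\,wK(w)\,dw .
$$

Hence (6) implies, for $s\le\ell$ and any interval $A$, bounded or not,

$$
\Big|\int_AK_s(y-\cdot)\,m\,d\nu\Big|\le C\omega\Big(\frac\ell s\Big)^{3/4}\Big(1+\frac{\operatorname{dist}(y,I)}\ell\Big)^2e^{-\operatorname{dist}(y,A)^2/(3s^2)}. \tag{8}
$$

Consider the smooths along two rays that start at the ends of $I$:

$$
M(u)=m_{u/(2\Lambda)}(a+u),\qquad M^*(u)=m_{u/(2\Lambda)}(a+\ell-u),\qquad0<u\le u_0 .
$$

*Step 1: the smooths are higher on the left ray, on average.* Define

$$
\varphi(y)=\int_0^{u_0}K_{u/(2\Lambda)}(a+u-y)\,du .
$$

For $r>0$, the substitution $u=rw$ gives

$$
\varphi(a+r)=\int_0^{u_0/r}K_{w/(2\Lambda)}(w-1)\,dw .
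$$

Thus $\varphi$ is decreasing on $I$.

Let $p$ be the probability measure proportional to $\varphi\nu$. Its normalizing constant is $\int_0^{u_0}f_{u/(2\Lambda)}(a+u)\,du\asymp\ell$. By Fubini's theorem, $\int m\,dp=EM(U)$ for a random variable $U\in(0,u_0]$ whose density is at most $C/\ell$.

The mass of $p$ outside $(a,a+\ell/4)$ is at most $Ce^{-2\Lambda^2}$. Integrating (8) along the ray gives

$$
\Big|\int m\,dp\Big|\le C\Lambda^{3/4}\omega,\qquad\Big|\int_{I^c}m\,dp\Big|\le C\Lambda^{3/4}e^{-4\Lambda^2/3}\omega .
$$

Let $p_I$ be $p$ conditioned on $I$. If $\Lambda_0$ is large enough, then

$$
\Big|\int m\,dp_I-EM(U)\Big|\le C\varepsilon\omega,\qquad\int y\,dp_I\le a+\ell/3 .
$$

A nonnegative decreasing weight on $I$ is a mixture of indicators of initial segments. So $\int(m+\kappa y)\,dp_I$ is at least the block mean of $m+\kappa y$. The mirror construction at the right end gives a variable $U^*$ and a measure for which this integral is at most the block mean. Subtracting,

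$$
\kappa\ell/3\le E\{M(U)-M^*(U^*)\}+C\varepsilon\omega. \tag{9}
$$

*Step 2: each value on a ray is nearly a local average of a finer row.* Fix $i\ge0$, $s\in[h_i/2,h_i]$ and $u$ with $u_i/4<u\le\min(4u_i,u_0)$. Put $x=a+u$ and $h=u/(2\Lambda)$, so that $s<h$. The Gaussian semigroup property gives

$$
M(u)=\int m_s\,d\pi,\qquad\pi(dy)=\frac{K_{\sqrt{h^2-s^2}}(x-y)f_s(y)}{f_h(x)}\,dy,
$$

where $\pi$ is a probability measure.

Let $W=[x-\Lambda h,x+\Lambda h]=[a+u/2,a+3u/2]$. Then $\pi(W^c)\le Ce^{-\Lambda^2/2}$. Inequality (8) with $A=\mathbb R$ bounds $|f_sm_s|$, and $f_s\ge c$ on $W$. Therefore

$$
\int_{W^c}|m_s|\,d\pi+\pi(W^c)\sup_W|m_s|\le C\omega(\ell/s)^{3/4}e^{-\Lambda^2/3}\le C4^{3i/4}\varepsilon\omega .
$$

So $M(u)$ is within $C4^{3i/4}\varepsilon\omega$ of an average of $m_s$ over $W$.

*Step 3: pass from one ray to the other.* Let $i\ge1$ and $u\in(u_{i+1},u_i]$. The window $W$ for $u$ lies to the left of the window for $4u$, and both lie in the left component of $S_i$. Applying Step 2 to both, with the value of $s$ that attains $\Delta_i$, gives

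$$
M(u)-M(4u)\le\Delta_i+C4^{3i/4}\varepsilon\omega .
$$

The same bound holds for $M^*(4u)-M^*(u)$. For $u,u^*\in(u_1,u_0]$, the two windows lie in order in the interval $S_0$, so

$$
M(u)-M^*(u^*)\le\Delta_0+C\varepsilon\omega .
$$

Multiply each of $U$ and $U^*$ repeatedly by $4$ until it lies in $(u_1,u_0]$, and add these inequalities. A step of index $i$ is used with probability at most $C4^{-i}$. The event $\min(U,U^*)\le u_{N+1}$ has probability at most $C4^{-N}$, and on it we use $|M-M^*|\le C$ instead. Since $\sum_i4^{-i}4^{3i/4}<\infty$, the result follows from (9). ■

Theorem 2 is the main result. Its constants do not depend on the number of intervals in the pattern.

**Theorem 2** *Assume (A.1)–(A.2). For every pattern $\mathcal P$ and every $\Lambda\ge\Lambda_0$,*

$$
D(\mathcal P)\le C\{\Lambda^2\mathcal E_\Lambda(\mathcal P)+e^{-\Lambda^2/2}D_0\}, \tag{10}
$$

$$
\mathcal E_\Lambda(\mathcal P)\le C\{D(\mathcal P)+e^{-\Lambda^2/2}\}. \tag{11}
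$$

*Moreover (1) holds, with its right side read as zero when $\mathcal E_-=0$. Even for the uniform design, the logarithm in (1) cannot be replaced by a function of $D_0/\mathcal E_-$ of smaller order.*

**Proof.** We treat the increasing intervals of $\mathcal P$. The decreasing ones are handled by changing the sign of $m$, since the lemmas use (A.2) only through boundedness.

Consider all pairs $(\kappa,I)$ in which $\kappa\in2^{\mathbb Z}$ and $I$ is a $\kappa$-block of an increasing interval. Call a pair *terminal* if $I$ contains no block of the same class at a higher level. Since $\kappa|I|\le C$, every pair $(\kappa,I)$ leads to a terminal pair $(\kappa',I')$ with $\kappa'\ge\kappa$ and with $I'\subset I$ of the same class. At each level $\kappa\le\kappa'$, at most one block contains $I'$. Hence

$$
\sum_{\text{all pairs}}\kappa^2|I|^3\le\frac{32}3\sum_{\text{terminal pairs}}\kappa^2|I|^3. \tag{12}
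$$

By Lemma 1(ii), the terminal intervals in each class are disjoint, so (7) applies to them.

Let $e_i(I)$ be the energy of $R_i(I)\cap\{z<0\}$. The Cauchy–Schwarz inequality in each row gives

$$
e_i(I)\ge c\,h_i^2\Delta_i^2/u_i\ge c\,4^{-i}|I|\Delta_i^2/\Lambda^2 .
$$

Lemma 2 with $N=\infty$, and another use of the Cauchy–Schwarz inequality, now yield

$$
\kappa^2|I|^3\le C\Lambda^2\sum_{i\ge0}2^{-i}e_i(I)+Ce^{-\Lambda^2/2}|I|\,\omega(I)^2 .
$$

For fixed $i$, a pixel $(x,h)$ belongs to $R_i(I)$ only if $x\in I$ and $64\Lambda4^ih\le|I|\le128\Lambda4^ih$. This holds for at most two terminal intervals. So the sum of $e_i(I)$ over terminal intervals is at most $2\mathcal E_\Lambda(\mathcal P)$. Combining this with (7), (12) and Lemma 1(iii) proves (10).

For (11), let $g$ be the best fit obeying $\mathcal P$, and write $m_h'=(m-g)_h'+g_h'$. Theorem 1 for the normal family, applied to $m-g$, gives

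$$
\iint f_h\{(m-g)_h'\}^2h\,dx\,dh\le\frac12\int(m-g)^2d\nu\le CD(\mathcal P).
$$

By (5), the part of $g_h'$ with the wrong sign contributes, on $T_\Lambda(J)$, at most

$$
C|J|\int_\Lambda^\infty e^{-2w^2/3}\,\frac{dw}w\le C|J|e^{-\Lambda^2/2}.
$$

Summing over $J$ proves (11).

The lower bound in (1) is part of Theorem 1. For the upper bound, apply (10) to one increasing interval with $\Lambda^2=\Lambda_0^2+2\log(D_0/\mathcal E_-)$. If $\mathcal E_-=0$, let $\Lambda\to\infty$. Sharpness follows from Section 3.1. ■

Minimizing over patterns with $k$ alternating labels gives the same comparison for the distance to curves with at most $k-1$ turning points.

We turn to the sample statistic $\widehat z$. Use the pixels with $x\in[0,1]$ and $h_{\min}\le h\le1$, where $h_{\min}=(\log n)^2/n$. Color a pixel white if $\widehat z<-q\sqrt{\log n}$ and black if $\widehat z>q\sqrt{\log n}$. Put $\Lambda=\sqrt{2\log n}$. The map *rejects* a pattern if there is a white pixel in the tent over an increasing interval, or a black pixel in the tent over a decreasing one. In Theorem 3, $m$ and $D(\mathcal P)$ refer to the population, and constants may also depend on $q$.

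**Theorem 3** *Assume (A.1)–(A.2), and fix a sufficiently large constant $q$. For all sufficiently large $n$, uniformly in $f$ and $m$, statements (i) and (ii) hold together with probability at least $1-1/n$.*

*(i) No pattern obeyed by $m$ is rejected.*

*(ii) If $m$ obeys some pattern with $k$ intervals, then the map rejects every pattern $\mathcal P$ with at most $k$ intervals for which*

$$
nD(\mathcal P)\ge Ck(\log n)^{7/2}.
$$

*The exponent is sharp. For the uniform design and all large $n$, there is a curve satisfying (A.2), with one turning point and $nD\ge c(\log n)^{7/2}$, whose map has no white pixel with probability at least $1-1/n$.*

**Proof.** Section 6 shows that, with probability at least $1-1/n$, every pixel satisfies

$$
\begin{aligned}
\text{white}&\ \Longrightarrow\ \sqrt{nh^3}\,m_h'(x)\le-\sqrt{\log n},\\
\text{not white}&\ \Longrightarrow\ \sqrt{nh^3}\,m_h'(x)\ge-C\sqrt{\log n},
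\end{aligned} \tag{13}
$$

together with the corresponding statements for black. We work on this event.

If $m$ is nondecreasing on $J$, then (5) gives $\sqrt{nh^3}\,m_h'\ge-Cn^{-1/6}$ on $T_\Lambda(J)$. This and its mirror image prove (i). Sharpness follows from (3) and (13), with $\gamma$ small.

For (ii), suppose that $\mathcal P$ is not rejected. Let $J$ be one of its intervals, labeled increasing without loss of generality. Let $k_J$ be the number of monotone pieces of $m$ that meet $J$.

*Step 1: every block is small.* We show that each $\kappa$-block $I$ of each subinterval of $J$ satisfies

$$
\kappa^2|I|^3\le\tau:=C\Lambda^5/n. \tag{14}
$$

Put $\ell=|I|$. If $h_0<h_{\min}$, then $\ell\le C\Lambda^5/n$, and (14) follows from $\kappa\ell\le C$.

Otherwise let $N$ be the largest index with $h_N\ge h_{\min}$. For $i\le N$, (13) gives

$$
\Delta_i\le Cu_i\Lambda(nh_i^3)^{-1/2}\le C2^i\Lambda^{5/2}(n\ell)^{-1/2}.
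$$

Also $4^{-N}\le\min\{1,C\Lambda^5/(n\ell)\}$ and $\varepsilon\omega(I)\le Cn^{-1/2}$. Both are at most $C\Lambda^{5/2}(n\ell)^{-1/2}$, so Lemma 2 gives (14).

*Step 2: the fall inside a decreasing piece is small.* Let $(p,p')\subset J$ be an interval on which $m$ is nonincreasing. Take $x<y$ in it, with $y-x\le r$ and both points at distance at least $r$ from its ends. Suppose $\delta=m(x)-m(y)>0$, and tilt $m$ on $(x-r,y+r)$ by $\kappa=\delta/(4r)$.

The infimum of the tilted function on $(x-r,x)$ exceeds its supremum on $(y,y+r)$. At a contact point in the first interval, the left slope of the minorant is at least this infimum. At a contact point in the second, the right slope is at most this supremum. By convexity, one of the two intervals has no contact point and so lies in a block. Then (14) gives $\delta\le4\sqrt{\tau/r}$.

Summing over points at distances $r,2r,4r,\dots$ from each end, up to the midpoint, gives

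$$
m(p+r)-m(p'-r)\le C\sqrt{\tau/r},\qquad 0<r\le(p'-p)/2. \tag{15}
$$

*Step 3: sum over the blocks of $J$.* Fix $\kappa$ and a dyadic $r$. Consider the $\kappa$-blocks of $J$ that lie in $(p,p')$ and have lengths in $(r,2r]$. By (14), there are none unless $\kappa^2r^3\le\tau$. All but two of them lie in $[p+r,p'-r]$, and $m$ falls by at least $\kappa r/3$ across each. By (15), their number is at most $2+C\{\tau/(\kappa^2r^3)\}^{1/2}$. Summing over $r$, the blocks in $(p,p')$ contribute at most $C\tau$ to $\sum_I\kappa^2|I|^3$.

An increasing piece contains no block, and at most $k_J-1$ blocks straddle pieces. So each level $\kappa$ contributes at most $Ck_J\tau$.

There are $O(\log n)$ dyadic levels in $[1/n,n]$. Each lower level contributes at most $\kappa^2$. Each higher level contributes at most $Ck_J/\kappa$, because $\kappa|I|\le C$ and $\sum_I\kappa|I|$ is at most three times the total variation of $m$ on $J$.

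Finally, $\sum_Jk_J\le2k$. Lemma 1(iii) gives $D(\mathcal P)\le Ck\tau\log n\le Ck(\log n)^{7/2}/n$. Enlarging $C$ proves (ii). ■

Let $\widehat k$ be the least number of intervals in an alternating pattern that is not rejected, and let $k$ be the least number in an alternating pattern that $m$ obeys. With probability at least $1-1/n$, we have $\widehat k\le k$, with equality if $nD(\mathcal P)\ge Ck(\log n)^{7/2}$ for all shorter alternating patterns. On the other hand, Pinsker's inequality shows that any level $\alpha$ test of $\mathcal P$ has power at most $\alpha+\{nD(\mathcal P)/2\}^{1/2}$ at $m$. For bounded $k$, the map therefore needs at most a factor of order $(\log n)^{7/2}$ more information than a test designed for the true curve.

## 5 Discussion

Park and Huh (2013) suggest diagonal bandwidth matrices for the case of several covariates. Our results explain why the diagonal entries should vary separately.

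Suppose that the design density on $[0,1]^d$ is bounded above and below and that (A.2) holds. In the population map for the $j$th covariate, set the other bandwidths to zero. Each conditional design then satisfies (A.1). Averaging Theorem 1 and (10) over the other covariates, and then choosing $\Lambda$, gives (1) for the distance to functions that are nondecreasing in $x_j$.

This fails for a common bandwidth. Take the uniform design on $[0,1]^2$ and

$$
m(x_1,x_2)=\mu-\lambda x_1\,1\{|x_2-1/2|\le\delta\}.
$$

Both $D_0$ and the distance to functions nondecreasing in $x_1$ are of order $\delta$. The smoother acts on the two factors separately. The smooth of the indicator is at most $C\delta/\min(h,1)$ and has mean $2\delta$. The slope of the smooth of $x_1$ is at most $\min(1,h^{-2})$. Hence the whole energy of the $x_1$-slopes is $O(\delta^2)$.

Two matters remain open. The constants in Theorem 2 depend on a lower bound for the variance, so the theorem is not uniform over rare events. Also, Theorem 3 determines an order of magnitude and does not supply a numerical value of $q$.

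## 6 Appendix

**Proof of (7).** This is a variant of the square function estimate of Dorronsoro (1985). The distribution function $F$ of $\nu$ is bi-Lipschitz on $[0,1]$. Let $\tilde m=m\circ F^{-1}-\bar m$ on $[0,1]$ and $\tilde m=0$ elsewhere, so that $\|\tilde m\|_2^2\le CD_0$.

By the one-third trick, there are finitely many dyadic grids such that every interval lies in a grid interval of comparable length. For a grid interval $Q$, let $\tilde m_Q$ be the mean of $\tilde m$ on $Q$, and put

$$
\beta(Q)=\sup_{A\subset Q}\frac{|\int_A(\tilde m-\tilde m_Q)|}{|A|^{1/4}|Q|^{3/4}},
$$

where $A$ ranges over intervals.

Expand $\tilde m-\tilde m_Q$ in the orthonormal Haar functions $H_{Q'}$, $Q'\subset Q$. In each generation at most two of them have nonzero integral over $A$, and $|\int_AH_{Q'}|\le|A|^{1/4}|Q'|^{1/4}$. Therefore

$$
|Q|^{1/2}\beta(Q)\le2\sum_{j\ge0}2^{-j/4}\Big(\sum_{Q'\subset Q,\ |Q'|=2^{-j}|Q|}\langle\tilde m,H_{Q'}\rangle^2\Big)^{1/2}.
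$$

The inequalities of Minkowski and Bessel give $\sum_Q|Q|\beta(Q)^2\le CD_0$.

For $I\in\mathcal F$ of length $\ell$ and $j\ge0$, choose a grid interval $Q_j(I)$ of length comparable to $2^j\ell$ that contains the image under $F$ of $\{y\in[0,1]:\operatorname{dist}(y,I)\le2^j\ell\}$. For an interval $A$ in this neighborhood of $I$, apply the definition of $\beta$ to $F(A)$ and to $F(I)$. This gives

$$
\Big|\int_A(m-\bar m_I)\,d\nu\Big|\le C2^{3j/2}\beta(Q_j(I))\,|A|^{1/4}\ell^{3/4}.
$$

Using the least admissible $j$ for each $A$, we obtain $\omega(I)^2\le C\sum_j2^{-j}\beta(Q_j(I))^2$.

For fixed $j$ and $Q$, the intervals with $Q_j(I)=Q$ belong to a bounded number of classes and satisfy $F(I)\subset Q$. Their total length is thus at most $C|Q|$. Summation proves (7). ■

**Proof of (13).** For $j\in\{0,1\}$ and $W\in\{1,Y\}$, the variable $h^{-1}K^{(j)}((x-X)/h)W$ has $p$th absolute moment at most $p!\,C^ph^{1-p}$. This holds because $f$ is bounded and $Y$ has a uniformly bounded conditional exponential moment.

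Apply Bernstein's inequality on a grid of mesh $n^{-4}$ in $(x,h)$. Between grid points, the derivatives of the sample averages are at most $Cn^2(1+n^{-1}\sum|Y_i|)$. This is $O(n^2)$ except with exponentially small probability.

Hence, with probability at least $1-1/n$, the sample versions of $f_h$, $hf_h'$, $f_hm_h$ and $h(f_hm_h)'$ are within $C\{\log n/(nh)\}^{1/2}$ of their population values at every pixel. These errors tend to zero uniformly, the population values are bounded, and $f_h\ge c$. It follows that

$$
\widehat z=\widehat\rho\,\big(\sqrt{nh^3}\,m_h'+\widehat r\big),\qquad c\le\widehat\rho\le C,\quad|\widehat r|\le C\sqrt{\log n},
$$

with constants not depending on $q$. For large $q$, this gives (13). ■

**The Wald statistic.** Assume (A.1)–(A.2) in the Bernoulli, Poisson or normal model, and let $x\in[0,1]$ and $h\le1$. Let $\pi$ be the law of $u=(y-x)/h$ under the normalized kernel weights. Its density is at most $CK$, and is at least $c$ on an interval of length $1/2$ adjacent to zero.

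The population local linear fit maximizes $\int\{m\theta-b(\theta)\}\,d\pi$ over $\theta=\beta_0+h\beta_1u$. Since $m\theta-b(\theta)\le C-c|\theta|$, both $\beta_0$ and $h\beta_1$ are bounded. The score equations give

$$
hm_h'(x)=\operatorname{Cov}_\pi(u,m)=\operatorname{Cov}_\pi\{u,\ b'(\beta_0+h\beta_1u)\}=h\beta_1\rho,\qquad c\le\rho\le C .
$$

The last step uses the mean value theorem and $0<b''(\theta)\le Ce^{|\theta|}$. As $b''(\beta_0)\asymp1$, the Wald statistic equals $z$ times a factor between two positive constants. Thus (10) and (11) hold for it as well.
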